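# Lifted Graph-SND: Integer Exponents for Accurate Deterministic Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-SND estimates the mean pairwise distance among $n$ agents from the edges of a sparse graph. We ask how many edges a fixed weighted graph needs in order to be accurate for every team. For every metric space with at least two points and every sufficiently small relative error, the answer is either $n^{1+o(1)}$ or $\Theta(n^2)$. A forbidden-pattern condition decides which case holds. The proof uses a lifting theorem: in any metric space, an approximation factor attainable with $o(n^2)$ edges is attainable, up to an arbitrarily small loss, with $O(n^{3/2})$ edges. The exponent $3/2$ is optimal in general. We then classify bounded symmetric scores on groups of any fixed size $r$. For every nonconstant such score and every sufficiently small additive error, the smallest fixed weighted list of groups that works for all teams has size $n^{\kappa+o(1)}$. Here $\kappa\in\{1,\dots,r\}$ is an integer determined by higher-arity shattering. Teams may contain repeated behaviors. The results are asymptotic and their constants are large.

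## 1 Introduction

System Neural Diversity (SND) is the mean behavioral distance over all pairs of agents (Bettini et al., 2025). Ray (2026) reduces its quadratic cost by averaging over the edges of a graph. That paper's sampling guarantees apply to a team chosen before the graph is drawn. If one graph is kept throughout training or diversity control, the policies can adapt to it, so the guarantee should hold for all teams at once. Ray's guarantee of this kind for general metrics loses a factor $O(\log n)$.

Some loss is unavoidable for general metrics, whereas expanders are accurate for Euclidean distances (Barhum et al., 2007). This leaves the basic question open. For a given behavioral distance, can a fixed sparse graph replace the complete graph, and how sparse can it be? The same question arises for diversity scores on triples or larger groups.

One might expect many exponents between linear and quadratic. We show that, at small fixed error, only integers occur. Reaching them can require highly structured graphs.

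**Contributions.**

(i) In every metric space, one finite low-density graph with a given approximation factor yields graphs with $O(n^{3/2})$ edges and nearly the same factor (Theorem 4, Corollary 5).

(ii) We characterize the metric spaces that admit $(1+\varepsilon)$-accurate graphs with $n^{1+o(1)}$ edges for every $\varepsilon>0$. All other spaces need $\Omega(n^2)$ edges at some fixed accuracy (Theorem 6).

(iii) For nonconstant bounded symmetric scores of fixed arity, the optimal size at small fixed additive error is $n^{\kappa+o(1)}$ for an explicitly defined integer $\kappa$ (Theorem 8). The lower bound also covers deterministic adaptive algorithms whose evaluations have any fixed positive tolerance.

(iv) The $n^{o(1)}$ factor cannot be replaced by any one subpolynomial function. Bernoulli graphs and high-girth expanders can fail where our graphs succeed (Proposition 9).

## 2 Related Work

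**Universal approximators.** Indyk (1999) studied randomized estimation of average distance. Barhum et al. (2007) introduced fixed graphs for this task under the name *universal approximators*. They obtained factor $1+\varepsilon$ with $O(n/\varepsilon^2)$ edges in Hilbert space, and factor $2k$ with $O(kn^{1+1/k})$ edges for all metrics. Eskenazis et al. (2026) proved that, over the class of all metrics, $o(n^{1+1/k})$ deterministic queries force a factor of at least $2(k+1)$.

Constant-factor approximators of linear size are known for particular targets, including random regular graphs (Mendel and Naor, 2015; Altschuler et al., 2025; Eskenazis et al., 2026). Mendel and Naor also showed that specially built graphs can succeed where random ones fail. We know of no earlier dichotomy or nearly lossless size reduction that applies to each metric space separately.

**Group scores and shattering.** An average over selected groups is an incomplete U-statistic (Blom, 1976). Harris and Zhu (2021) use hypergraph expanders to sample tensors with a bounded factorization quasinorm. Our parameter is a form of the slice-wise, real-valued, higher-arity VC dimension of Chernikov and Towsner (2020), which originates in Shelah's work on higher-order dependence. Lemma 11 uses the disambiguation argument of Alon et al. (2021).

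**Encoding predicates by linear algebra.** Representing a graph by commuting and anticommuting matrices is standard. Producing local outputs whose joint law depends only on a predicate is the idea behind private simultaneous messages (Feige et al., 1994) and rank-based randomized encodings (Ishai and Kushilevitz, 2000). Applebaum and Arkis (2018) showed that very long secrets permit constant-rate conditional disclosure for every predicate. Lemmas 10 and 12 are encodings in this spirit. Our contribution is their use to sparsify averages.

## 3 Background

### 3.1 Graph-SND and distortion

Let $(X,d)$ be a metric space with at least two points. A *team* is any $x\in X^n$, with repetitions allowed. For a graph $G$ on $[n]$ whose positive edge weights sum to one, write

$$
\mathrm{SND}(x)=\binom n2^{-1}\sum_{u<v}d(x_u,x_v),\qquad
\mathrm{SND}_G(x)=\sum_{uv\in E}w_{uv}\,d(x_u,x_v).
$$

The *density* of $G$ is $|E|/\binom n2$. Its *distortion* is at most $D$ if some $\sigma>0$ satisfies

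$$
\mathrm{SND}(x)\le \sigma\,\mathrm{SND}_G(x)\le D\,\mathrm{SND}(x)\qquad\text{for all }x\in X^n. \tag{1}
$$

Averaging (1) over relabelings of a nonconstant team gives $1\le\sigma\le D$. Hence $\mathrm{SND}_G/\mathrm{SND}\in[1/D,D]$ for every nonconstant team.

Inequality (1) is linear in $d$. If it holds for a distance between action distributions, it therefore holds for that distance averaged over any rollout set.

### 3.2 Group scores

Fix $r\ge2$, and let $\mathcal F$ be a family of symmetric functions $f:X_f^r\to[0,1]$, at least one of them nonconstant. Write $\mathrm{Avg}_f(x)$ for the mean of $f$ over all $r$-element groups of agents in a team $x\in X_f^n$.

A *design* is a probability distribution on these groups, and its *size* is the size of its support. Its *error* is the supremum, over $f\in\mathcal F$ and teams $x$, of the absolute difference between its weighted mean and $\mathrm{Avg}_f(x)$. Let $N_{\mathcal F}(n,\varepsilon)$ be the least size of a design with error at most $\varepsilon$.

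For $1\le s\le r$, an *$s$-array of side $t$* has the form

$$
a_i=f(x^1_{i_1},\dots,x^s_{i_s},z_{s+1},\dots,z_r),\qquad i\in[t]^s,
$$

where $f\in\mathcal F$ and all points lie in $X_f$. It *realizes* a pattern $F\subseteq[t]^s$ *with margin $\gamma$* if, for some $b$, it is at least $b+\gamma$ on $F$ and at most $b$ off $F$.

**Definition 1 (Order).** Let $\gamma_s$ be the supremum of those $\gamma>0$ for which every pattern in every $[t]^s$ is realized with margin $\gamma$. Set $\gamma_s=0$ if there are none. The *order* $\kappa$ of $\mathcal F$ is the largest $s$ with $\gamma_s>0$.

A nonconstant score changes under some change of one argument, so $\gamma_1>0$ and the order is defined.

**Definition 2 (Tame metric).** The space $X$ is *tame* if, for every $\lambda>1$, there is a pattern $F\subseteq[t]^2$ for which no points $x_i,y_j\in X$ and scale $a>0$ satisfy

$$
d(x_i,y_j)\ge\lambda a\ \text{ on }F,\qquad d(x_i,y_j)\le a\ \text{ off }F. \tag{2}
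$$

## 4 Lifted Graph-SND

Let $G$ be a weighted graph on $[t]$, and put $m=2^t$. Over $\mathbb F_3$, let

$$
\mathsf X=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
\mathsf Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
P_v=\mathsf X_v\prod_{u<v,\ uv\notin E}\mathsf Z_u .
$$

A subscript on $\mathsf X$ or $\mathsf Z$ gives the factor of $(\mathbb F_3^2)^{\otimes t}$ on which it acts.

For a finite-dimensional $\mathbb F_3$-vector space $W$, fix an identification $W=\mathbb F_3^{m\times M}\times\mathbb F_3^b$ with $0\le b<m$. Each edge $uv$ defines a *child* subspace

$$
W_{uv}=\{(P_u-P_v)B:B\in\mathbb F_3^{m\times M}\}\times\mathbb F_3^b .
$$

**Definition 3 (Lift).** Index the agents by $\Omega=\mathbb F_3^\ell$. Starting from $\Omega$, pass to a child $k$ times, each time drawing an independent edge according to the weights of $G$. Call the resulting subspace $W$. The *depth-$k$ lift* of $G$ weights pairs by the law of $(\omega,\omega+w)$, where $\omega\in\Omega$ and $w\in W$ are independent and uniform. Loops are discarded and the weights renormalized.

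The lift is a fixed graph; the random experiment only specifies its weights.

## 5 Theoretical Analysis

We treat pairwise distances first and group scores second. Appendix A contains the proofs.

### 5.1 Self-improvement

**Theorem 4 (Lifting).** *Let $G$ have $t$ vertices, density $\theta<1$, and distortion at most $D$ on $X$. For all $k\ge1$, $\eta>0$ and $n\ge2$, there is a weighted graph on $[n]$ with $O_{t,k,\eta}(n^{1+2^{-k}})$ edges and distortion at most*

$$
(1+\eta)\Big(D\,\frac{1+\theta}{1-\theta}\Big)^k .
$$

Let $D_*(X)$ be the infimum of those $D$ for which there are graphs of distortion at most $D$ and arbitrarily small density. Taking $\theta$ and $\eta$ small gives the following.

**Corollary 5 (No trade-off above exponent $3/2$).** *For every $D>D_*(X)$ and $k\ge1$, distortion $D^k$ is attainable with $O(n^{1+2^{-k}})$ edges. In particular, distortion $D$ is attainable with $O(n^{3/2})$ edges. The constants depend on $X$, $D$ and $k$.*

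The exponent $3/2$ cannot be lowered in general. By the results quoted in Section 2, $D_*(\ell_\infty)=4$, while $o(n^{3/2})$ edges force distortion at least $6$.

### 5.2 The dichotomy for metrics

**Theorem 6 (Near-linear or quadratic).** *If $X$ is tame, then for all $\varepsilon,\delta>0$ there are weighted graphs with $O_{X,\varepsilon,\delta}(n^{1+\delta})$ edges and distortion at most $1+\varepsilon$. If $X$ is not tame, there is $\varepsilon_0>0$ such that distortion $1+\varepsilon_0$ requires $\Omega_X(n^2)$ edges.*

Finite distortion requires a connected graph, so the optimal size in the tame case is $n^{1+o(1)}$.

**Remark 7 (From subgroups to the system).** When $n$ is a power of three, the graph in the tame case can be the lift itself. It averages subgroup SND over a bounded number of fixed partitions into groups of size $O(n^\delta)$. For tame metrics this gives a uniform guarantee for subgroup-to-system aggregation, the problem of Bettini et al. (2025) that motivated Graph-SND.

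### 5.3 Integer exponents for group scores

**Theorem 8 (Integer exponents).** *There are constants $c_r,C_r>0$ such that the following hold for every family $\mathcal F$ as in Section 3.2.*

*(a) Let $2\le s\le r$, $0<\delta\le1/2$ and $\eta>0$. There are designs of size $O_{\mathcal F,\delta,\eta}(n^{s-1+\delta})$ with error at most $C_r\gamma_s\log(1/\delta)+\eta$.*

*(b) Let $1\le s\le r$, $0<\varepsilon<c_r\gamma_s$ and $\eta>0$. Suppose each evaluation of a group may have adversarial error up to $\eta$. Every deterministic adaptive algorithm that always estimates $\mathrm{Avg}_f(x)$ within $\varepsilon$ needs $\Omega(n^s)$ evaluations.*

*Consequently, for every fixed $0<\varepsilon<c_r\gamma_\kappa$,*

$$
N_{\mathcal F}(n,\varepsilon)=n^{\kappa+o(1)} .
$$

Part (a) replaces $r$ independent agent indices by a tuple that is mostly determined by any $s-1$ of its entries. The replacement takes $O_r(\log(1/\delta))$ steps. A score that detects one step can realize arbitrary $s$-dimensional patterns. The number of steps does not depend on the size of those patterns, which is why one forbidden pattern at each margin suffices.

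### 5.4 Sharpness

**Proposition 9 (Two obstructions).**

*(a) For every function $\Delta(n)=n^{o(1)}$, there is a tame space on which all graphs with at most $n\Delta(n)$ edges have distortion at least $4/3-o(1)$.*

*(b) For every $\alpha>0$, there is a tame space on which a Bernoulli-$p$ graph with $p\le n^{-\alpha}$ has, with high probability, distortion at least $2-o(1)$ under every weighting. The same bound holds there for all graphs without four-cycles.*

## 6 Examples

**Gaussian policies of fixed action dimension.** Take $F$ to be the diagonal in (2), with $t\ge3$. The $x_i$ then have mutual distances in $[(\lambda-1)a,2a]$. This bounds $t$ in a doubling space, so doubling spaces are tame. Gaussians on $\mathbb R^p$ under $W_2$ are doubling, because they form the quotient of a Euclidean space of means and covariance factors by an isometric action of the orthogonal group (Bhatia et al., 2019).

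**Unbounded action dimension.** Read the matrices $P_v$ over $\mathbb R$, and use the projections $\Pi_v=(I+P_v)/2$ as covariances of centered Gaussians. On edges, $\Pi_u\Pi_v$ is a projection of rank $m/4$, so $W_2^2=m/2$. On non-edges, $\Pi_u\Pi_v\Pi_u=\Pi_u/2$, so $W_2^2=m(1-1/\sqrt2)$. Every pattern satisfies (2) with $\lambda=1.3$, and this space is not tame.

**Every order occurs.** Score a group by its edge density in an arbitrary $j$-uniform hypergraph, where $1\le j\le r$. Taking the $z_k$ to be isolated vertices gives $\gamma_j\ge1/\binom rj$. For $s>j$ there are only $2^{O(t^j)}$ arrays of side $t$, too few to realize all patterns. This family has order $j$.

## 7 Discussion

The table summarizes the optimal size at sufficiently small fixed error.

| Quantity | Condition | Optimal size |
|---|---|---|
| SND, relative error | tame metric | $n^{1+o(1)}$ |
| SND, relative error | any other metric | $\Theta(n^2)$ |
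| Bounded symmetric score, additive error | order $\kappa$ | $n^{\kappa+o(1)}$ |

**Why the graph must be structured.** In Proposition 9(b), a team defeats a graph by making exactly its edges short. Tameness allows this for random graphs, which lack large bicliques. The lift prevents it because it encodes a pattern that the metric cannot reproduce.

**Limitations and future work.** The constants are far too large for present team sizes, and we report no experiments. We do not determine the best dependence on $\varepsilon$, or which tame spaces admit $O(n)$ edges. For general group scores the error is additive. The adaptive lower bound assumes inexact evaluations, since the digits of an exact real answer could identify the behaviors involved.

## 8 Conclusion

For metrics and for bounded symmetric group scores, the exponent of accurate fixed aggregation is an integer determined by the patterns that the score can realize. In particular, if a metric permits subquadratic graphs at every accuracy, it permits near-linear ones.

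## Appendix A: Proofs

### Proof of Theorem 4 (Lifting)

**Lemma 10.** *Every child of $W$ has dimension at most $(\dim W+m)/2$. There are random points $y_1,\dots,y_t\in W$, each uniform, such that for $u\ne v$ the difference $y_v-y_u$ is independent of $y_u$. This difference is uniform on $W_{uv}$ if $uv\in E$, and uniform on $W$ otherwise.*

*Proof.* Each $P_v$ squares to the identity. Since $\mathsf X\mathsf Z=-\mathsf Z\mathsf X$, the matrices $P_u$ and $P_v$ commute on edges and anticommute on non-edges.

On a non-edge, $(P_u-P_v)^2=2I$, so $P_u-P_v$ is invertible. On an edge with $u<v$, the involution $P_uP_v$ anticommutes with $\mathsf Z_v$, so its two eigenspaces have equal dimension. Hence $P_u-P_v=P_u(I-P_uP_v)$ has rank $m/2$, and $\dim W_{uv}=mM/2+b\le(\dim W+m)/2$.

Take $A,B\in\mathbb F_3^{m\times M}$ and $\xi_1,\dots,\xi_t\in\mathbb F_3^b$ independent and uniform. Set $y_v=(A+P_vB,\xi_v)$. Then $y_u$ is uniform and independent of $(B,\xi_v-\xi_u)$, which gives the remaining claims. ∎

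Fix $x:\Omega\to X$. For a subspace $W$, let

$$
S(W)=\mathbb E\,d\big(x(\omega),x(\omega+w)\big),
$$

with $\omega\in\Omega$ and $w\in W$ independent and uniform. If $W'\subseteq W$, the triangle inequality through an independent point of the same $W$-coset gives $S(W')\le2S(W)$.

Apply (1) to the team $(x(\omega+y_v))_{v\in[t]}$, where $\omega$ is independent of the points in Lemma 10, and take expectations. Each non-edge contributes $S(W)$. Each edge $e$ contributes $S(W_e)\in[0,2S(W)]$. Therefore

$$
(1-\theta)S(W)\le\sigma\sum_{e\in E}w_eS(W_e)\le D(1+\theta)S(W).
$$

Iterating, the random subspace $W$ of Definition 3 satisfies

$$
(1-\theta)^kS(\Omega)\le\sigma^k\,\mathbb E\,S(W)\le D^k(1+\theta)^kS(\Omega). \tag{3}
$$

There are at most $|E|^k$ choices of $W$, each of dimension at most $2^{-k}\ell+m$. The lift thus has at most $|E|^k3^m|\Omega|^{1+2^{-k}}$ edges.

To reach every $n$, we merge vertices as in Mendel and Naor (2015). Choose an integer $K$ with $(1+1/K)^2\le1+\eta$, and choose $\ell$ with $Kn\le|\Omega|<3Kn$. Let $\pi:\Omega\to[n]$ have fibers whose sizes differ by at most one.

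For a team $x$ on $[n]$, apply (3) to $x\circ\pi$. Its value $S(\Omega)$ lies between $c\,\mathrm{SND}(x)$ and $(1+\eta)c\,\mathrm{SND}(x)$, for a constant $c>0$ independent of $x$. Push the lift forward by $\pi$, discard loops, and renormalize. Loops contribute zero distance, and the constant factors are absorbed into the scale in (1). ∎

### A uniform convergence lemma

**Lemma 11.** *Let $s\ge2$, and let $(\xi_i)_{i\in[t]^s}$ be independent mean-zero variables with $|\xi_i|\le1$. As $t\to\infty$,*

$$
\mathbb E\sup_a\Big|\sum_i\xi_ia_i\Big|\le(\gamma_s+o(1))\,t^s,
$$

*where the supremum is over all $s$-arrays of side $t$.*

*Proof.* Fix $\gamma>\gamma'>\gamma_s$. Some pattern $F_0\subseteq[t_0]^s$ is not realized with margin $\gamma'$.

For a threshold $b$, convert each array into a partial Boolean function. Its value is $0$ where $a_i\le b$, is $1$ where $a_i\ge b+\gamma'$, and is undefined elsewhere. A class of partial functions *shatters* a set if every total Boolean function on that set is a restriction of a member.

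A shattered set contains no product of $s$ sets of size $t_0$, since otherwise $F_0$ would be realized. By Erdős (1964), a subset of $[t]^s$ containing no such product has size $o(t^s)$. There are therefore at most $2^h$ shattered sets, with $h=o(t^s)$.

Let $\mathrm{sh}(\mathcal C)$ count the sets shattered by $\mathcal C$, and let $\mathcal C_{i,v}$ be the subclass taking value $v$ at $i$. Then

$$
\mathrm{sh}(\mathcal C)\ge \mathrm{sh}(\mathcal C_{i,0})+\mathrm{sh}(\mathcal C_{i,1}).
$$

Indeed, neither subclass shatters a set containing $i$, and if both shatter $Y$, then $\mathcal C$ shatters $Y\cup\{i\}$.

Given a member of the class, scan its coordinates in a fixed order, starting with $\mathcal C$ equal to the whole class. At $i$, guess the value whose subclass has the larger count, breaking ties by $0$. If the guess contradicts a defined value, correct it and replace $\mathcal C$ by the subclass with that value.

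Each correction at least halves a count that remains positive. So there are at most $h$ corrections, and their positions determine the resulting total extension. Thus $2^{o(t^s)}$ total functions extend all the partial ones.

Do this for each multiple $b$ of $\gamma-\gamma'$ in $[0,1]$. If two arrays differ by at least $\gamma$ in some entry, some threshold gives that entry opposite labels. The arrays therefore split into $2^{o(t^s)}$ classes of sup-norm diameter at most $\gamma$.

By Hoeffding's inequality, the expected maximum over one representative per class is $o(t^s)$. Passing to all arrays costs at most $\gamma t^s$. Let $\gamma\downarrow\gamma_s$. ∎

### Proof of Theorem 8(a) (Upper bound)

Put $j=s-1$ and $L=4s+4$. Work over $\mathbb F=\mathbb F_q$, where $q$ is the least prime exceeding $r$; it is odd. Let

$$
\rho(t)=t^{-s}\,\mathbb E\sup_a\Big|\sum_i\xi_ia_i\Big|
$$

for independent uniform signs $\xi_i$. By Lemma 11, $\limsup\rho(t)\le\gamma_s$.

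*Step 1: Encoding a pattern by ranks.*

**Lemma 12.** *Let $F\subseteq[t]^s$, and let $m$ be a multiple of $2^{t^s}$. There are $Lm\times Lm$ matrices $M_k(u)$, for $k\in[s]$ and $u\in[t]$, such that $\sum_kM_k(i_k)$ has rank $Lm$ for $i\in F$ and rank $(L-1)m$ otherwise.*

*Proof.* By taking direct sums, we may assume $m=2^{t^s}$. Identify $[t]$ with $\mathbb Z_t$, and view $\mathbb F^m$ as a tensor product of copies of $\mathbb F^2$ indexed by $\mathbb Z_t^s$. Let $T_k$ translate the factors by one in direction $k$, and put $\mathsf X_F=\prod_{i\in F}\mathsf X_i$. The matrix

$$
\big(T_1^{i_1}\cdots T_s^{i_s}\,\mathsf Z_0\,T_s^{-i_s}\cdots T_1^{-i_1}\,\mathsf X_F\big)^2=(\mathsf Z_i\mathsf X_F)^2
$$

is minus the identity for $i\in F$ and the identity otherwise. It is a product $g_L\cdots g_1$ in which each factor depends on at most one $i_k$.

Consider the linear map

$$
(v_1,\dots,v_L)\longmapsto(v_{l+1}-g_lv_l)_{l=1}^L,\qquad v_{L+1}=v_1 .
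$$

Grouping its terms writes it as $\sum_kM_k(i_k)$. Its kernel is isomorphic to the fixed space of $g_L\cdots g_1$. That space has dimension $0$ for $i\in F$ and $m$ otherwise. ∎

*Step 2: Distributions from subspaces.*

An *arrangement* $P$ is a finite-dimensional vector space with distinguished subspaces $P_1,\dots,P_r$. We consider arrangements up to isomorphism and write direct sums additively. An arrangement is *null* if every $P_k$ is zero. It has *width* $\ell$ if every $P_k$ has dimension $\ell$.

For $T\subseteq[r]$, let $I_T$ be $\mathbb F^T$, with $k$th subspace the $k$th axis if $k\in T$ and zero otherwise. From now on $I=I_{[r]}$.

Let $P$ have width $\ell$, and put $\Omega=\mathrm{Hom}(\mathbb F^\ell,\mathbb F^M)$. Choose a linear map $\phi:P\to\mathbb F^M$ and isomorphisms $\beta_k:\mathbb F^\ell\to P_k$, all independent and uniform. Let $\mu_P$ be the law of $(\phi\beta_1,\dots,\phi\beta_r)\in\Omega^r$.

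This law depends only on the isomorphism type of $P$, and null summands do not affect it. For $P=\ell I$ it is uniform. Counting the choices gives

$$
|\operatorname{supp}\mu_P|\le q^{r\ell^2}\,|\Omega|^{(\dim P)/\ell}. \tag{4}
$$

For $f\in\mathcal F$ and $x:\Omega\to X_f$, set $\Phi(P)=\mathbb E_{\omega\sim\mu_P}f(x(\omega_1),\dots,x(\omega_r))$. The estimates below are uniform in $f$, $x$ and $M$.

*Step 3: One replacement.*

Call a triple of arrangements $(B,E,A)$ *movable* if it has the following two properties.

- There is a linear surjection $\partial:E\to A$ with kernel $B$, such that $\partial E_k\subseteq A_k$ and $B_k=B\cap E_k$ for all $k$.
- For some $s$-element set $J\subseteq[r]$, there are linear right inverses $h_l$ of $\partial$, for $l\in J$, such that $h_lA_k\subseteq E_k$ whenever $k\ne l$.

For each $k\in[r]$, choose $k'\in J\setminus\{k\}$. Then $E_k=B_k\oplus h_{k'}A_k$. In particular, $\dim E_k=\dim B_k+\dim A_k$.

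**Lemma 13.** *Let $(B,E,A)$ be movable, and let $m$ be a multiple of $2^{t^s}$. If*

$$
P=R+mLE,\qquad P'=R+m(L-1)E+m(A+B)
$$

*have width $\ell$, then $|\Phi(P)-\Phi(P')|\le2\rho(t)$.*

*Proof.* Let $W=\mathbb F^{Lm}$, and let $M_l$, for $l\in J$, be endomorphisms of $W$. On $(B\otimes W)\oplus(A\otimes W)$ define

$$
U_k=\big\{\big(b+((h_{k'}-h_k)\otimes M_k)a,\ a\big):\ b\in B_k\otimes W,\ a\in A_k\otimes W\big\}.
$$

For $k\notin J$, omit the term containing $M_k$. The definition makes sense because a difference of right inverses takes values in $B$. Each $U_k$ depends only on $M_k$.

We claim that this arrangement is isomorphic to

$$
uE+(Lm-u)(A+B),\qquad u=\operatorname{rank}\Sigma,\quad \Sigma=\sum_{l\in J}M_l. \tag{5}
$$

Fix one right inverse $h$, and apply the invertible map

$$
(b,a)\mapsto\Big(b+\sum_{l\in J}((h_l-h)\otimes M_l)a,\ a\Big).
$$

For $l\ne k$, the map $h_l-h_{k'}$ sends $A_k$ into $B\cap E_k=B_k$. In computing the image of $U_k$, we may therefore replace every such $h_l$ by $h_{k'}$. If $k\in J$, the two terms containing $M_k$ add up to $(h_{k'}-h)\otimes M_k$. So the image of $U_k$ is

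$$
\big\{\big(b+((h_{k'}-h)\otimes\Sigma)a,\ a\big):\ b\in B_k\otimes W,\ a\in A_k\otimes W\big\}.
$$

Change bases separately in the two copies of $W$ to make $\Sigma$ diagonal, with $u$ ones and all other entries zero. Each diagonal zero gives a summand $A+B$. Each one gives a summand isomorphic to $E$ through $(b,a)\mapsto b+ha$. This proves (5).

Now fix $F\subseteq[t]^J$, use the matrices of Lemma 12, and add the summand $R$. We obtain, in one ambient space, subspaces $U_k(v)$ for $k\in J$ and $v\in[t]$, and fixed subspaces for $k\notin J$. The arrangement selected by $i\in[t]^J$ is isomorphic to $P$ if $i\in F$, and to $P'$ otherwise.

Choose one uniform linear map $\phi$ on the ambient space, and an independent uniform isomorphism $\beta$ for each of these indexed subspaces. Evaluating $f$ on the points $x(\phi\beta)$ gives a random $s$-array $a$. Its expected entry is $\Phi(P)$ on $F$ and $\Phi(P')$ off $F$.

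Finally choose $F$ uniformly, and let $\xi_i=1$ on $F$ and $\xi_i=-1$ elsewhere. Then

$$
\tfrac12|\Phi(P)-\Phi(P')|=\Big|\mathbb E\,t^{-s}\sum_i\xi_ia_i\Big|\le\rho(t).\qquad∎
$$

*Step 4: A finite chain of replacements.*

A *move* adds or deletes a null summand, or passes in either direction between

$$
R+LE\quad\text{and}\quad R+(L-1)E+A+B
$$

for a movable triple. Moves preserve the dimension of each distinguished subspace.

Write $P\approx P'$ if $P+\nu I$ and $P'+\nu I$ are joined by finitely many moves for some integer $\nu\ge0$. This is an equivalence relation that respects sums.

Call $R$ *free* if it is equivalent to a sum of arrangements $I_T$. Free summands can be cancelled. Indeed, adding the complementary $I_{[r]\setminus T}$ gives $R+R'\approx aI$ for some $R'$ and $a$. Hence $P+R\approx P'+R$ implies $P+aI\approx P'+aI$, and so $P\approx P'$.

Let $v_k=(1,k,\dots,k^{j-1})\in\mathbb F^j$. Any $j$ of these vectors are independent. Let $Q_T$ be $\mathbb F^j$, with $k$th subspace $\mathbb Fv_k$ if $k\in T$ and zero otherwise. Put $Q=Q_{[r]}$.

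**Lemma 14.** *$Q_K\approx I_K$ for every $K\subseteq[r]$.*

*Proof.* We induct on $u=|K|$. If $u\le j$, then $Q_K$ is $I_K$ plus a null summand. Suppose $u\ge s$.

We use the standard Koszul complex. Let

$$
E^p=\mathbb F^j\otimes\Lambda^p(\mathbb F^K)=\sum_{T\subseteq K,\ |T|=p}Q_T .
$$

Its $k$th subspace is spanned by the vectors $v_k\otimes e_T$ with $k\in T$, where the $e_T$ form the usual exterior basis.

On the exterior factor, let $\partial$ be multiplication by $\sum_{k\in K}e_k$. For $l\in K$, let $h_l$ be contraction with the $l$th coordinate functional. Then $\partial^2=0$ and $\partial h_l+h_l\partial$ is the identity. The map $\partial$ respects every distinguished subspace, and $h_l$ respects the $k$th whenever $k\ne l$.

Let $Z^p=E^p\cap\ker\partial$, with $Z^p_k=Z^p\cap E^p_k$. Each $h_l$ is a right inverse of $\partial:E^p\to Z^{p+1}$. Thus $(Z^p,E^p,Z^{p+1})$ is movable, using any $s$ elements of $K$.

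For $p<u$, the arrangement $E^p$ is free by induction. Cancelling $(L-1)E^p$ from the corresponding move gives

$$
E^p\approx Z^p+Z^{p+1}.
$$

This also holds for $p=u$, because $Z^u=E^u=Q_K$ and $Z^{u+1}=0$. Since $Z^0=0$, the sums of the $E^p$ over even and over odd $p$ are both equivalent to $\sum_pZ^p$. Therefore

$$
\sum_{T\subseteq K,\ |T|\text{ even}}Q_T\ \approx\sum_{T\subseteq K,\ |T|\text{ odd}}Q_T .
$$

The same relation holds for the $I_T$, because each $k\in K$ belongs to $2^{u-2}$ sets of either parity. Replace $Q_T$ by $I_T$ for every proper subset $T$ and compare the two relations. This gives $Q_K+R\approx I_K+R$ with $R$ free. Cancel $R$. ∎

Taking $K=[r]$, we obtain $\nu\ge1$ and a chain of $\tau$ moves from $(\nu+1)I$ to $Q+\nu I$. The numbers $\nu$ and $\tau$ depend only on $r$ and $s$, and not on $t$.

*Step 5: Iteration.*

Choose $k=O_r(\log(1/\delta))$ so that $r(\nu/(\nu+1))^k\le\delta$. Put $\ell=2^{t^s}(\nu+1)^k$, and for $0\le i\le k$ set

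$$
\ell_i=\ell\Big(\frac{\nu}{\nu+1}\Big)^i,\qquad P^{(i)}=\ell_iI+(\ell-\ell_i)Q .
$$

To pass from $P^{(i)}$ to $P^{(i+1)}$, run $\ell_i/(\nu+1)$ copies of the chain in parallel. This number is a multiple of $2^{t^s}$, so Lemma 13 bounds the effect of each parallel move by $2\rho(t)$. Hence

$$
|\Phi(P^{(k)})-\Phi(\ell I)|\le2\tau k\rho(t). \tag{6}
$$

Also $\dim P^{(k)}\le\ell(j+\delta)$. By (4), $\mu=\mu_{P^{(k)}}$ is supported on at most $q^{r\ell^2}|\Omega|^{j+\delta}$ tuples. Fix $t$ so large that the right side of (6) is at most $2\tau k\gamma_s+\eta/3$.

*Step 6: Passing to $n$ agents.*

Fix $K\ge3r/\eta$, and choose the least $M$ with $|\Omega|=q^{\ell M}\ge Kn$. Then $|\Omega|=O(n)$.

The distinguished subspaces of $P^{(k)}$ are distinct, since it has a summand $I$. The maps $\beta_1,\dots,\beta_r$ are therefore distinct, and two given coordinates of a sample from $\mu$ coincide with probability at most $q^{-M}$.

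Take a map $\Omega\to[n]$ whose fiber sizes differ by at most one, and precompose it with a uniform permutation. Two distinct points collide with probability at most $1/n$. So for some such map $\pi$, the image of a sample from $\mu$ has distinct entries with probability $1-o(1)$. Condition on this event to obtain a design of size $O(n^{j+\delta})$.

For any team $x$, apply (6) to $x\circ\pi$. The design's mean is within $o(1)$ of $\Phi(P^{(k)})$, and $\mathrm{Avg}_f(x)$ is within $r/K+o(1)$ of $\Phi(\ell I)$. The error is thus at most $2\tau k\gamma_s+\eta$ for large $n$. For the remaining $n$, use all groups. ∎

### Proof of Theorem 8(b) (Lower bound)

Choose $\gamma<\gamma_s$ with $\varepsilon<c_r\gamma$, where $c_r=r!/(4(2r)^r)$. The adversary may give more accurate answers than required. We may therefore assume $\eta\le\gamma/4$ and $\varepsilon+\eta<c_r\gamma$.

*Step 1: Making scores depend only on local structure.*

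A *structure* is a finite linearly ordered set, labeled by $[s]$, with some transversals marked. A transversal is a set containing one element of each label.

We use the theorem of Nešetřil and Rödl (1977) and Abramson and Harrington (1978). For finite ordered relational structures $A,B$ of a fixed finite type and any finite number of colors, it provides a finite $C$ such that every coloring of the induced copies of $A$ in $C$ is constant within some induced copy of $B$. For our structures, we can take $C$ to be one too: delete elements without exactly one label, and unmark sets that are not transversals. Existing copies of $A$ and $B$ survive.

Let $B$ contain every structure with at most $n$ elements. Apply the theorem successively to all $A$ with at most $r$ elements, and let $C$ be the result. Realize the marking of $C$ with margin $\gamma$, using a score $f$, points $p(v)$ for $v\in C$, and points $z_{s+1},\dots,z_r$.

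Color each $e\subseteq C$ with $|e|\le r$ by the list of values $f(p(e),z')$, rounded to a grid of spacing $\eta$. Here $z'$ ranges over all tuples of length $r-|e|$ drawn from the $z_k$. The number of colors depends only on $r$ and $\eta$, so it can be fixed before choosing $C$. We obtain a copy of $B$ in which colors depend only on isomorphism type.

Split $[n]$ into consecutive intervals $V_1,\dots,V_r$, some possibly empty. Given any set $F$ of transversals of $V_1,\dots,V_s$, embed the resulting structure in this copy of $B$. For $k>s$, place all agents of $V_k$ at $z_k$. Call the team $x^F$.

The rounded score of a group now depends only on its ordered list of labels and on which of its subsets belong to $F$. The rule is the same for all choices of intervals.

*Step 2: Choosing the intervals.*

For $\mathbf k\in[r]^r$, let $\Delta(\mathbf k)$ be the rounded score of a group with these labels when all transversals are marked, minus its rounded score when none are. This function is symmetric, and $\Delta(1,\dots,r)\ge\gamma-2\eta\ge\gamma/2$. By inclusion–exclusion,

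$$
\sum_{S\subseteq[r]}(-1)^{r-|S|}\sum_{\mathbf k\in S^r}\Delta(\mathbf k)=r!\,\Delta(1,\dots,r).
$$

Thus, for some nonempty $S$, the mean of $\Delta$ on $S^r$ has absolute value at least $2c_r\gamma$. Divide the agents as equally as possible among the intervals indexed by $S$.

*Step 3: The adversary.*

Suppose the algorithm makes at most $\zeta n^s$ evaluations. Answer with the rounded scores of $x^\varnothing$. Afterwards, let $F$ consist of all transversals contained in no queried group. Every answer is also valid for $x^F$.

At most $2^r\zeta n^s$ transversals are missing from $F$, so only an $O_r(\zeta)$ fraction of groups contain one. Consequently

$$
|\mathrm{Avg}_f(x^F)-\mathrm{Avg}_f(x^\varnothing)|\ge2c_r\gamma-2\eta-O_r(\zeta+1/n).
$$

For small fixed $\zeta$ and large $n$, this exceeds $2\varepsilon$. The algorithm fails on one of the two teams, proving (b).

For the final assertion of Theorem 8, a design of error $\varepsilon$ gives an algorithm of error $\varepsilon+\eta$. Part (b) with small $\eta$ therefore gives $N_{\mathcal F}(n,\varepsilon)=\Omega(n^\kappa)$. If $\kappa<r$, part (a) with $s=\kappa+1$ gives $O(n^{\kappa+\delta})$ for every $\delta>0$. If $\kappa=r$, use all groups. ∎

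### Proof of Theorem 6 (Near-linear or quadratic)

Let $\mathcal F_X$ consist of the functions $d/R$, for $R>0$, restricted to subsets of $X$ of diameter at most $R$. We first check that $X$ is tame exactly when $\gamma_2(\mathcal F_X)=0$.

Suppose every pattern is realized with margin $\gamma$. Enlarge a given pattern so that it is neither empty nor full. Its threshold then satisfies $0\le b\le1-\gamma$, and (2) holds with $a=R(b+\gamma/2)$ and $\lambda=1+\gamma/2$.

Conversely, suppose every pattern satisfies (2) with a fixed $\lambda$. Add a row and a column disjoint from the pattern. The resulting points have diameter at most $3a$, so $\gamma_2\ge(\lambda-1)/3$.

*The non-tame case.* A graph of distortion $1+\varepsilon$ is a design of error at most $\varepsilon$ for $\mathcal F_X$. Theorem 8(b) gives the quadratic lower bound.

*The tame case.* By Corollary 5, it suffices to prove $D_*(X)=1$. Fix $p\in(0,1)$, draw a Bernoulli-$p$ graph on $[t]$, and put $\xi_{uv}=\mathbf 1[uv\in E]-p$. By Hoeffding's inequality, Lemma 11 and Markov's inequality, there are such graphs with density $p+o(1)$ and

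$$
\max_u\Big|\sum_{v\ne u}\xi_{uv}\Big|=o(t),\qquad
\sup_a\Big|\sum_{u<v}\xi_{uv}a_{uv}\Big|=o(t^2), \tag{7}
$$

where $a$ ranges over the $2$-arrays of $\mathcal F_X$.

Take a team with $\mathrm{SND}(x)=\mu>0$. Some team member $z$ satisfies $\sum_ur_u\le t\mu$, where $r_u=d(x_u,z)$. For fixed $K$, the set $B=\{u:r_u>K\mu\}$ has size at most $t/K$.

Move the agents in $B$ to $z$. The new team $x'$ has diameter at most $2K\mu$. With $e_u=r_u\mathbf 1[u\in B]$, write

$$
d(x_u,x_v)=d(x'_u,x'_v)+e_u+e_v-g_{uv}.
$$

If neither endpoint is in $B$, then $g_{uv}=0$. Otherwise

$$
g_{uv}=r_u+r_v-d(x_u,x_v)\in[0,2\min(r_u,r_v)].
$$

Thus $\sum_{u<v}g_{uv}\le2t^2\mu/K$. Together with (7), this gives

$$
\Big|\sum_{uv\in E}d(x_u,x_v)-p\binom t2\mu\Big|\le\big(2/K+o(1)\big)t^2\mu,
$$

uniformly over teams. Take $K$ large and then $t$ large. With equal edge weights, the distortion is arbitrarily close to one. Since $p$ was arbitrary, $D_*(X)=1$. ∎

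### Proof of Proposition 9 (Two obstructions)

Both spaces are disjoint unions of finite pieces. Distinct points within a piece have distance in $[1,2]$, and different pieces are at distance $2$, so the triangle inequality holds.

To prove tameness, suppose the diagonal pattern in $[t]^2$ satisfies (2), with $t\ge3$. The $x_i$ are then distinct, as are the $y_i$, and $1\le a<2$. The off-diagonal pairs form a connected graph, so all the points lie in one piece.

*(a)* Assume $\Delta\ge1$. Choose integers $R_n\ge2$ with $R_n\to\infty$ and $(21\Delta(n))^{R_n}=o(n)$. For every $n$ and every graph $\Gamma$ on $[n]$, include the piece

$$
d(u,v)=1+\log_{R_n}\min\{d_\Gamma(u,v),R_n\}\qquad(u\ne v).
$$

A realization of the diagonal lies in a piece with $n\ge t$. The path $x_1,y_2,x_3,y_1$ gives $d(x_1,y_1)\le a+\log_{R_n}3$. This is below $\lambda a$ for large $t$, so the space is tame.

Let $G$ have at most $n\Delta(n)$ edges. The set $S$ of vertices of degree above $20\Delta(n)$ has size at most $n/10$.

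Suppose the edges meeting $S$ carry at least half the weight. Give the agents in $S$ distinct points, and put all other agents at one further point, with these points mutually at distance $2$. Then $\mathrm{SND}_G\ge1$ and $\mathrm{SND}\le2/5$.

Otherwise, let $\Gamma$ consist of the edges avoiding $S$, and use its piece as the team. Its balls of graph radius $R_n$ have size $o(n)$. Hence $\mathrm{SND}=2-o(1)$, while $\mathrm{SND}_G\le3/2$. In either case the distortion is at least $4/3-o(1)$.

*(b)* Fix an integer $h\ge2$ with $h>2/\alpha$. For every finite $K_{h,h}$-free graph, include the piece with distance $1$ on edges and $2$ on non-edges.

If the diagonal with $t=3h$ were realized, we could choose $h$ of $y_{h+1},\dots,y_{3h}$ different from $x_1,\dots,x_h$. These $2h$ points would contain a $K_{h,h}$. So the space is tame.

The expected number of copies of $K_{h,h}$ in the Bernoulli graph is at most $n^{2h}p^{h^2}=o(1)$. With high probability it is $K_{h,h}$-free and has $o(n^2)$ edges. Graphs without four-cycles have both properties as well. Using the graph's own piece as the team gives $\mathrm{SND}_G=1$ under every weighting, whereas $\mathrm{SND}=2-o(1)$. ∎
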